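# On the incomputability of spectral bounds for high dimensional covariation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the empirical covariation matrix of an $N$-dimensional Brownian integral with $m\ge 3$ volatility steps, observed at $n$ equidistant times, where $N/n\to c\in(0,\infty)$. We ask what can be said about its limiting spectral distribution $F$ when only the limiting spectra of the $m$ spot covariance matrices are prescribed. For every fixed rational $c$ and rational partition, no algorithm approximates the sharp upper bound for $\int\varphi\,dF$ from finitely supported rational spectra and a rational polynomial $\varphi$. For every $c$ and every partition, there are spectra and a polynomial for which this bound fails when matrices are replaced by operators in a tracial von Neumann algebra. The proof combines the theorem MIP\*=RE with an analytic continuation of the Cauchy transform of $F$.

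*Keywords:* diffusion processes, high frequency data, Horn's problem, random matrices, undecidability.

*AMS 2020 Subject Classification:* 60B20, 46L54, 62H12, 03D35.

## 1 Introduction

The Marčenko–Pastur equation [14] computes the limiting spectrum of a sample covariance matrix from the spectrum of the population. It underlies spectral estimation in high dimension [5], and it has been adapted to diffusions whose volatility varies through a scalar factor [21]. This paper concerns what remains of that link when the eigenvectors of the volatility also move.

Let $W$ be an $N$-dimensional Brownian motion, fix a partition $0=t_0<\dots<t_m=1$, and put
$$X_t=X_0+\int_0^t f_s\,dW_s,\qquad f_t=\sum_{l=1}^m T_l1_{[t_{l-1},t_l)}(t),$$
where the $N\times N$ matrices $T_l$ are deterministic or independent of $W$. Write $w_l=t_l-t_{l-1}$ and $\Sigma_l=T_lT_l^*$. The empirical covariation matrix is
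$$[X]^N_n=\sum_{i=1}^n\big(X_{i/n}-X_{(i-1)/n}\big)\big(X_{i/n}-X_{(i-1)/n}\big)^*.$$
Heinrich and Podolskij [8, Theorem 1.1] assume that $N/n\to c\in(0,\infty)$, that the norms $\|T_l\|$ are uniformly bounded, and that all mixed moments
$$N^{-1}\operatorname{tr}(\Sigma_{l_1}\cdots\Sigma_{l_r})\tag{1.1}$$
have non-random almost sure limits. They prove that the spectral distribution of $[X]^N_n$ then converges almost surely to a non-random law $F$. In their Section 2.3 they observe that (1.1) depends on eigenspaces, and they discuss special cases in which information on eigenvalues is enough.

Suppose that only the limiting spectral distributions $\mu=(\mu_1,\dots,\mu_m)$ of $\Sigma_1,\dots,\Sigma_m$ are known. For bounded deterministic matrices the moments (1.1) still converge along subsequences, but different limits $F$ can occur. The natural extension of [8] would give sharp bounds on these limits. For a polynomial $\varphi$, put
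$$\beta(\mu,\varphi)=\sup\Big\{\int\varphi\,dF:\ F\text{ is a limit in [8, Theorem 1.1] with spot spectra }\mu\Big\}.$$
We call $\mu$ *rational* if each $\mu_l$ has finite support in $[0,2]$, with rational atoms and masses.

The law $F$ depends only on the limits of (1.1). It can therefore be defined, as $F_\Sigma$, for any positive operators $\Sigma=(\Sigma_1,\dots,\Sigma_m)$ in a tracial von Neumann algebra; see Section 2.4. Let $\beta_N(\mu,\varphi)$ be the maximum of $\int\varphi\,dF_\Sigma$ over real symmetric $N\times N$ matrices with spectral distributions exactly $\mu$, whenever such matrices exist. For rational $\mu$ we have $\beta=\sup_N\beta_N$.

Our main result shows that these bounds cannot be computed once there are three steps.

**Theorem 1.1.** *Fix $m\ge3$, a rational $c>0$ and a partition with rational points. No algorithm, given rational $\mu$ and $\varphi\in\mathbb Q[x]$, halts whenever $\beta(\mu,\varphi)<0$ and runs forever whenever $\beta(\mu,\varphi)>1$. In particular:*

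*(i) no algorithm computes $\beta(\mu,\varphi)$ with error at most $1/2$;*

*(ii) no algorithm lists exactly the true inequalities $\beta(\mu,\varphi)<0$;*

*(iii) the smallest $N$ with $\beta_N(\mu,\varphi)>\beta(\mu,\varphi)-1/4$ is not bounded by any computable function of $(\mu,\varphi)$.*

The same construction shows that the sharp bounds do not follow from positivity and the trace property alone.

**Theorem 1.2.** *For every $m\ge3$, every $c\in(0,\infty)$ and every partition, there are rational $\mu$, a polynomial $\varphi\in\mathbb Q[x]$, and positive operators $\Sigma_l$ with laws $\mu_l$ in a tracial von Neumann algebra, such that*
$$\beta(\mu,\varphi)<0\qquad\text{and}\qquad\int\varphi\,dF_\Sigma>1 .$$

Section 2 discusses related work and the scope of the theorems, and ends with the definition of $F_\Sigma$. Section 3 contains the proof.

## 2 Related problems and remarks

### 2.1 Horn's problem

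The integrated covariance matrix is $\sum_l w_l\Sigma_l$, which corresponds formally to $c=0$. Finding its possible spectra from those of the summands is Horn's problem. Its solution is a recursively defined list of inequalities [10, 11].

Bercovici, Collins, Dykema, Li and Timotin [2] proved that the Horn inequalities hold in every finite factor. Thus the law of a sum of two self-adjoint operators can be approximated by matrices with the same limiting marginals, and induction extends this to $m$ summands. So Theorem 1.2 is false at $c=0$. The gap between matrices and operators is created by the sampling noise, however small $c>0$ is.

### 2.2 Connes' embedding problem

Ji, Natarajan, Vidick, Wright and Yuen [9] proved MIP\*=RE, which implies that some tuples of operators cannot be approximated by matrices in mixed moments. Goldbring and Hart [7] deduced that the matrix size needed to approximate mixed moments has no computable bound. The degree and number of variables of separating trace polynomials are studied in [20]. These results allow arbitrary mixed moments to be tested.

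Closest to our question is the work of Collins and Dykema [3]. They showed that Connes' problem is equivalent to a Horn problem for $a_1\otimes x_1+a_2\otimes x_2$, where the coefficients $a_1,a_2$ range over self-adjoint matrices of all sizes.

In our setting there are no coefficients to choose. The number of steps, their lengths and the ratio $c$ are fixed in advance, and only one scalar law $F$ is observed. By (2.1) below, this law depends only on the linear combinations of the $\Sigma_l$, and it sees them only along one curve. Our contribution is to show that three steps nevertheless let $F$ encode an arbitrary nonlocal game.

We use two known devices: the description of quantum correlations by Gram matrices of positive matrices [12, 19], and the certification of bounds for operators by finitely many positivity constraints [6, 17].

### 2.3 Remarks on the conditions

The spectra are part of the input, and the number of their atoms is unbounded. We make no claim for fixed spectra, for unprescribed spectra, or for $m=2$. For $m=1$ the law $F$ is determined by $\mu_1$.

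The movement of the eigenvectors is essential. With common eigenspaces, the case treated in [8, Section 2.3] and [13], the law $F$ is determined by a coupling of $\mu_1,\dots,\mu_m$. For rational data, $\int\varphi\,dF$ is then a rational polynomial on a rational polytope, and its maximum is computable.

Our examples may contain singular matrices. In Theorem 1.2 this can be avoided by adding a small rational multiple of the identity to every $\Sigma_l$, which preserves both strict inequalities.

### 2.4 Definition of $F_\Sigma$

A *tracial algebra* $(\mathcal M,\tau)$ is a von Neumann algebra with a faithful normal tracial state. We write $\|Y\|_2^2=\tau(Y^*Y)$. Matrix algebras carry the normalized trace.

The *distribution* of a self-adjoint tuple is the family of traces of all its words, with the topology of pointwise convergence. A tuple is *matricial* if its distribution is a limit of distributions of uniformly bounded real symmetric matrices.

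If the limit has finite spectra, we may round the eigenvalues of the approximating matrices to those spectra. This changes the matrices by $o(1)$ in $\|\cdot\|_2$ and preserves the limit. For rational $\mu$, the matricial distributions with marginals $\mu$ therefore form a compact metrizable space. Adjusting $o(N)$ further rows and eigenvalues makes the marginals exact, which gives $\beta=\sup_N\beta_N$.

Given positive $\Sigma_1,\dots,\Sigma_m\in\mathcal M$, let $\Pi_1,\dots,\Pi_m$ be free from each other and from $\mathcal M$, with $\Pi_l$ having free cumulants $w_lc^{r-1}$, $r\geq 1$. Define $F_\Sigma$ as the law of
$$S=\sum_l\Sigma_l^{1/2}\,\Pi_l\,\Sigma_l^{1/2}.$$
The $\mathcal M$-valued $R$-transform of $S$ is $Y\mapsto\sum_l w_l\Sigma_l/(1-c\tau(\Sigma_lY))$; see [15, Chapters 9 and 10]. Hence, for large $|z|$, the Cauchy transform $g(z)=\int(z-x)^{-1}F_\Sigma(dx)$ is given by
$$g(z)=\tau(G),\qquad G=\Big(z-\sum_le_l\Sigma_l\Big)^{-1},\qquad e_l\big(1-c\,\tau(\Sigma_lG)\big)=w_l .\tag{2.1}$$
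By the contraction principle, (2.1) has exactly one solution with all $|e_l-w_l|\le1$ once $|z|$ exceeds a constant depending only on $c$, $m$ and the norms.

For matrices these are the known equations for a Gaussian sample with several populations [1, 4]. The limits in [8, Theorem 1.1] are therefore exactly the laws $F_\Sigma$ with $\Sigma$ matricial. Any missing dimensions in an approximating sequence are filled by repeating diagonal blocks and adding $o(N)$ zero rows and columns.

Expanding (2.1) in $1/z$ shows that each moment of $F_\Sigma$ is a computable rational polynomial in $c$, the $w_l$ and the mixed moments of $\Sigma$. In particular,
$$\int x^2\,dF_\Sigma=\tau\Big(\Big(\sum_lw_l\Sigma_l\Big)^2\Big)+c\sum_lw_l\,\tau(\Sigma_l)^2.\tag{2.2}$$

We also use the free compression formula [18, Lecture 14]. If $R\in\mathcal M$ is a projection of trace $\theta$, then $R\Pi_lR$ has free cumulants $w_l(\theta c)^{r-1}$ in the corner cut out by $R$. It thus has a Marčenko–Pastur law, and
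$$R\Pi_lR\ge(\sqrt{w_l}-\sqrt{\theta c})^2R\qquad\text{if }\theta c<w_l.\tag{2.3}$$

## 3 Proof

Consider a game with $q$ questions and $o$ answers. A *strategy* $Q$ is a family of projections $Q_{x\alpha}$, $x\le q$, $\alpha\le o$, in a tracial algebra, with $\sum_\alpha Q_{x\alpha}=1$ for every $x$. Its *value* is
$$\omega(Q)=\sum \pi_0(x,x')\,V(x,x',\alpha,\alpha')\,\tau(Q_{x\alpha}Q_{x'\alpha'})\le1,$$
where $\pi_0$ is a rational probability distribution and $V$ takes values in $\{0,1\}$. A strategy is *perfect* if $\omega(Q)=1$. The *matrix value* of the game is the supremum of $\omega$ over strategies in matrix algebras.

We rely on the main theorem of [9], in the form recorded in [7, Theorems 3.4 and 3.7].

**Theorem 3.1.** *There is an algorithm that assigns a game to every Turing machine. The matrix value is $1$ if the machine halts, and at most $1/2$ otherwise.*

We will encode a strategy in three covariances $(A,B,1+\varepsilon C)$, where $C$ is a projection. The second moment of $F$ forces $A$ and $B$ to have common eigenprojections $P_i$ as $\varepsilon\to0$. The Cauchy transform of $F$ continues to other sheets over $z=\infty$, and there it reveals the numbers $\tau(P_iCP_{i'}C)$. These numbers determine the value of the strategy. The continuation is valid for every tuple with the given spectra, because $B$ and $\varepsilon C$ are small in operator norm.

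### 3.1 Standard models

Fix a game and number the pairs $(x,\alpha)$ by $i=1,\dots,k$, where $k=qo$. Define two sets of $k\times k$ matrices:

- $\mathcal G$ consists of the matrices $\big(q^{-2}\tau(Q_iQ_{i'})\big)$ with $Q$ perfect.
- $\mathcal K$ is the closure of the set of matrices $\big(\tau(E_iE_{i'})\big)$, where $E_1,\dots,E_k$ are positive semidefinite matrices of any common size with $\sum_iE_i=1$.

Both sets are compact, and direct sums show that both are convex.

**Lemma 3.2.** *If the matrix value is less than $1$, then $\mathcal G\cap\mathcal K=\emptyset$.*

*Proof.* A common point gives positive elements $E_i$ of a tracial ultraproduct of matrix algebras, with sum $1$, that have the same Gram matrix as $Q_i/q$ for some perfect $Q$.

Since $1=\sum_iE_i$, the number $\|q\sum_\alpha E_{x\alpha}-1\|_2$ is determined by the Gram matrix, so it vanishes. Also $\tau(E_{x\alpha}E_{x\alpha'})=0$ for $\alpha\ne\alpha'$, which by positivity gives $E_{x\alpha}E_{x\alpha'}=0$. Thus the $qE_{x\alpha}$ are projections and form a perfect strategy.

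They are the spectral projections of $Y_x=q\sum_\alpha\alpha E_{x\alpha}$. Round the eigenvalues of the matrices representing $Y_x$ to $\{1,\dots,o\}$. The resulting spectral projections are matrix strategies whose values tend to $1$ along the ultrafilter, a contradiction. ∎

Put
$$\nu=\frac{k(k+1)}2,\qquad d=k+\nu+1,\qquad a_i=\frac{i}{d+1}\quad(1\le i\le d).$$
Let $s$ be the smallest positive integer with $c/s<\min(w_1,w_2,w_3)$.

**Definition 3.3.** A *design* $D=(p,b,L,\varepsilon)$ consists of a rational probability vector $p\in(0,1)^d$, rationals $0<b_1<\dots<b_d\le1$, a positive integer $L$ with all $Lp_i$ integers, and a rational $\varepsilon\in(0,1/2]$.

Let $Q$ be a strategy in $\mathcal N$. In $M_L(\mathbb C)\otimes\mathcal N$, take orthogonal coordinate projections $P_1,\dots,P_d\in M_L(\mathbb C)$ of ranks $Lp_i$, and a coordinate vector $h_i$ in the range of each $P_i$. Define the *standard triple*
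$$A=\sum_ia_iP_i,\qquad B=\sum_ib_iP_i,\qquad C=\frac1q\sum_{i,i'\le k}h_ih_{i'}^*\otimes Q_iQ_{i'} .$$
Here $C=UU^*$ for the isometry $U=q^{-1/2}\sum_{i\le k}h_i\otimes Q_i$, as in Naimark's dilation. So $C$ is a projection of trace $1/L$, and
$$P_iC=0\quad(i>k),\qquad L\,\tau(P_iCP_{i'}C)=q^{-2}\tau(Q_iQ_{i'})\quad(i,i'\le k).\tag{3.1}$$

The *standard model* $\Sigma^D(Q)$ is the $m$-tuple $(A,B,1+\varepsilon C,0,\dots,0)$, placed in the upper left corner of an $s\times s$ matrix of zeros. Its marginals $\mu^D$ are rational and do not depend on $Q$.

Both theorems will follow from the next statement.

**Proposition 3.4.** *Let $m\ge3$, and let $c>0$ and the partition be arbitrary. If the matrix value is less than $1$, there are a design $D$ and $\varphi\in\mathbb Q[x]$ such that $\beta(\mu^D,\varphi)<0$ and*
$$\int\varphi\,dF_{\Sigma^D(Q)}>1\quad\text{for every perfect strategy }Q.\tag{3.2}$$

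If there is no perfect strategy, take $\varphi=-1$. Otherwise it suffices to find $D$ for which no identity
$$\int F_{\Sigma^D(Q)}\,\pi(dQ)=\int F_{\Sigma'}\,\pi'(d\Sigma')\tag{3.3}$$
holds. Here $\pi$ is a probability measure on the distributions of perfect strategies, and $\pi'$ is one on the matricial distributions with marginals $\mu^D$.

Indeed, the two sides of (3.3) range over compact convex sets of laws on a bounded interval. If these sets are disjoint, the Hahn–Banach theorem separates them strictly by a continuous function. Polynomial approximation and an affine rescaling then give $\varphi$.

### 3.2 Reduction to a small ratio

Let $\Sigma'$ have marginals $\mu^D$. For $l\le3$, the support projection $R_l$ of $\Sigma_l'$ has trace $1/s$. By (2.3), the associated operator $S$ dominates a positive multiple of each $\Sigma'_l$. Its kernel is therefore the intersection of their kernels. Consequently
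$$F_{\Sigma'}(\{0\})\le1-1/s,$$
with equality if and only if $R_1=R_2=R_3$.

Equality holds for standard models. So (3.3) forces $R_1=R_2=R_3$ for $\pi'$-almost every $\Sigma'$. For such a tuple, (2.1) gives
$$F_{\Sigma'}=(1-1/s)\,\delta_0+\tilde F/s,$$
where $\tilde F$ is the law of the tuple restricted to the common support, with $c$ replaced by $c/s$. The restricted tuple is matricial: compress the approximating matrices to the spectral subspace of the first one for $[a_1/2,\infty)$.

Thus (3.3) implies the same identity for the restricted tuples, with ratio $c/s$. In Sections 3.3–3.5 we may therefore assume that $s=1$ and
$$c<\min(w_1,w_2,w_3).$$
We omit the zero matrices $\Sigma_4,\dots,\Sigma_m$ from the notation.

### 3.3 Continuation of the Cauchy transform

For $\Sigma=(A,B,1+\varepsilon C)$, substitute $u=z-e_3$, $v=1/z$ and $\sigma=\varepsilon z$. Equations (2.1) become
$$e_1\big(1-c\tau(AG)\big)=w_1,\qquad e_2\big(1-c\tau(BG)\big)=w_2,\qquad1-c\tau(G)=vH,\tag{3.4}$$
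where
$$G=\big(u-e_1A-e_2B-\sigma(1-uv)C\big)^{-1},\qquad H=\frac{w_3}{1-uv}+c\sigma\,\tau(CG).$$
We regard (3.4) as a system for $\xi=(u,e_1,e_2)$ with independent parameters $v$ and $\sigma$. It also makes sense at $v=0$.

First let $B=0$ and $\sigma=0$, and let $A$ have law $\sum_ip_i\delta_{a_i}$. The system is then solved by rational functions of $\zeta=u/e_1$:
$$e_1(\zeta)=w_1+c\sum_i\frac{p_ia_i}{\zeta-a_i},\qquad e_2=w_2,\qquad u=\zeta e_1,\qquad\frac1v=z(\zeta)=\zeta e_1+\frac{w_3e_1}{\chi(\zeta)},\tag{3.5}$$
where
$$\chi(\zeta)=w_1-c\sum_i\frac{p_i(1-a_i)}{\zeta-a_i}.$$
For large $\zeta$ this is the solution that defines $g$.

On the real line, away from the poles, $\chi'>0$. Also $\chi(1)=w_1-c>0$. Hence $\chi$ has simple zeros
$$a_1<\zeta_1<a_2<\dots<a_d<\zeta_d<1.$$
The identity $(1-\zeta)e_1(\zeta)+\zeta\chi(\zeta)=w_1-c$ gives
$$e_1(\zeta_j)=\frac{w_1-c}{1-\zeta_j}>0.\tag{3.6}$$
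So each $\zeta_j$ yields a solution of (3.4) with $v=\sigma=0$.

These solutions are nondegenerate. Indeed, use the coordinates $(\zeta,e_1,e_2)$ and multiply the third equation by $e_1$. The system then reads
$$e_1=e_1(\zeta),\qquad e_2=w_2,\qquad e_1=e_1(\zeta)-\chi(\zeta),$$
and $\chi'(\zeta_j)\neq0$.

We call the case $p=p^0=(1/d,\dots,1/d)$, $B=0$, $\sigma=0$ the *reference system*, and denote these $d$ solutions of it by $\xi_j^0$. A self-adjoint triple is *$\delta$-admissible* if
$$A=\sum_ia_iP_i,\qquad|\tau(P_i)-1/d|\le\delta,\qquad\|B\|\le\delta,\qquad\|C\|\le1,$$
where the $P_i$ are orthogonal projections with sum $1$. No commutation is assumed.

**Lemma 3.5.** *There are $\delta,r>0$ and balls $U_j\subset\mathbb C^3$ centred at $\xi^0_j$ with the following properties. For every $\delta$-admissible triple and $|v|,|\sigma|\le r$, system (3.4) has exactly one solution $\xi_j(v,\sigma)$ in $U_j$. It is holomorphic in $(v,\sigma)$, and jointly continuous in $(v,\sigma)$ and the distribution of the triple. At this solution, $\|G\|$ and the inverse Jacobian of (3.4) are uniformly bounded.*

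*Proof.* Near $\xi_j^0$, the operator $(u-e_1A)^{-1}$ is a polynomial in $A$ with bounded holomorphic coefficients. For small $\delta$ and $r$, the Neumann series for $G$ converges uniformly in norm. The equations are therefore holomorphic and continuous in the distribution. They differ from the reference system at $v=0$ by $O(\delta+r)$, uniformly on a fixed neighbourhood of $\xi_j^0$. By Cauchy's estimates, the same holds for their $\xi$-derivatives on a smaller neighbourhood. The implicit function theorem now applies uniformly. ∎

Let $H_j(v,\sigma)$ be the value of $H$ at $\xi_j(v,\sigma)$. Let $\psi_j(\sigma)$ be the value of $\tau(CG)$ at $\xi_j(0,\sigma)$. Then
$$H_j(0,\sigma)=w_3+c\sigma\psi_j(\sigma).\tag{3.7}$$

**Lemma 3.6.** *After decreasing $\delta$, there are $\varepsilon_0>0$ and, for each $j$, a finite chain of overlapping discs with the following property. For every $\delta$-admissible triple with $B,C\ge0$ and every $0<\varepsilon\le\varepsilon_0$, the Cauchy transform $g$ of $F_{(A,B,1+\varepsilon C)}$ continues analytically from large $|z|$ along the chain. The continuation is uniformly bounded and continuous in the distribution. The last disc lies in the annulus $1/r<|z|<r/\varepsilon$, and on it*
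$$z\big(1-cg(z)\big)=H_j(1/z,\varepsilon z).\tag{3.8}$$

*Proof.* Along the reference solution (3.5), the Jacobian determinant of (3.4) with respect to $\xi$ is a rational function of $\zeta$. It is nonzero at $\zeta_j$. Remove from the plane the points $a_i$ and the zeros and poles of this determinant, of $e_1$, of $z$ and of $z-u$. This is a finite set.

In its complement choose a path from a large value of $\zeta$ to a point near $\zeta_j$. Take the starting point so large that the uniqueness statement after (2.1) applies there, with $|e_l-w_l|<1/2$. Take the endpoint so close to $\zeta_j$ that the corresponding $\xi$ lies in the interior of $U_j$ and $|z|>1/r$.

Along this compact path, $u-e_1A$ is invertible and the reference solution is nondegenerate. Put $v=1/z$ and $\sigma=\varepsilon z$. Near the path, the system of a $\delta$-admissible triple differs from the reference system by $O(\delta+\varepsilon)$, as in Lemma 3.5.

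For small $\delta$ and $\varepsilon$, the implicit function theorem gives holomorphic solutions on a fixed chain of discs along the image of the path in the $z$-plane. Local uniqueness makes them agree on overlaps. On the first disc we obtain the solution defining $g$. On the last disc we obtain a solution in $U_j$, which must be $\xi_j(1/z,\varepsilon z)$. The third equation in (3.4) gives (3.8). ∎

### 3.4 Choice of the spectra

Now let $B=\sum_ib_iP_i$ and $\tau(P_i)=p_i$, with $(p,b)$ real and close to $(p^0,0)$. The solution $\xi_j(0,0)=(u_j,e_{1j},e_{2j})$ is then a real smooth function of $(p,b)$ alone. At this solution,
$$G=G_j=\sum_i\gamma_{ji}P_i,\qquad\gamma_{ji}=\frac1{u_j-e_{1j}a_i-e_{2j}b_i}.$$

**Lemma 3.7.** *Arbitrarily close to $(p^0,0)$ there is a rational pair $(p,b)$, with $\sum_ip_i=1$ and $0<b_1<\dots<b_d$, for which both square matrices*
$$(\gamma_{ji})_{j\le d,\ i\le d}\qquad\text{and}\qquad(\gamma_{ji}\gamma_{ji'})_{j\le\nu,\ i\le i'\le k}$$
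*are invertible.*

*Proof.* At $(p^0,0)$ we have $\gamma_{ji}=e_{1j}^{-1}(\zeta_j-a_i)^{-1}$. Up to row factors this is a Cauchy matrix. So the first matrix is invertible near $(p^0,0)$.

For the second matrix, insert (3.4) at $v=\sigma=0$ into the identity
$$u\tau(G)-e_1\tau(AG)-e_2\tau(BG)=1.$$
This gives $u_j=\kappa+e_{1j}+e_{2j}$, where $\kappa=c-w_1-w_2\ne0$. Hence
$$\gamma_{ji}=\frac1{\ell_i(e_{1j},e_{2j})},\qquad\ell_i(e_1,e_2)=\kappa+(1-a_i)e_1+(1-b_i)e_2.$$

We first show that the parameters with index $i>k$ move the points $(e_{1j},e_{2j})$, $j\le\nu$, freely. More precisely, consider the map
$$(p_i,b_i)_{i>k}\longmapsto(e_{1j},e_{2j})_{j\le\nu}\in\mathbb R^{2\nu},\tag{3.9}$$
with $\sum_{i>k}p_i$ held fixed. We claim that it is a submersion at $(p^0,0)$.

If only $p$ varies, then $e_{2j}=w_2$ stays fixed, and
$$\chi'(\zeta_j)\,\dot\zeta_j=c\sum_{i>k}\frac{(1-a_i)\dot p_i}{\zeta_j-a_i},\qquad0=\sum_{i>k}\frac{(1-a_i)\dot p_i}{1-a_i}.$$
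This is a square Cauchy system in $\nu+1$ unknowns, with distinct nodes $\zeta_1,\dots,\zeta_\nu,1$. So the $\dot\zeta_j$ can be prescribed arbitrarily. By (3.6), so can the $\dot e_{1j}$.

If only $b$ varies, the second equation in (3.4) gives
$$\dot e_{2j}=cw_2\sum_{i>k}p_i\gamma_{ji}\dot b_i.$$
This map is onto, again by the Cauchy determinant. The claim follows.

The map (3.9) remains a submersion at $p=p^0$, $b_i=\eta a_i^2$, for a small rational $\eta\in(0,1/2)$. Fix $p_i$ and $b_i$ at these values for $i\le k$.

Any three of the vectors $(\kappa,1-a_i,1-\eta a_i^2)$ are linearly independent, by the Vandermonde determinant. Moreover,
$$(1-a_i)(1-\eta a_{i'}^2)-(1-a_{i'})(1-\eta a_i^2)=(a_{i'}-a_i)\big(1-\eta(a_i+a_{i'})+\eta a_ia_{i'}\big)\ne0\quad(i\ne i').$$
Thus any two of the lines $\ell_i=0$, $i\le k$, meet, and no three are concurrent.

It follows that the $\nu$ functions $1/(\ell_i\ell_{i'})$, $i\le i'\le k$, are linearly independent. In a vanishing linear combination, the double pole along $\ell_i=0$ shows that $1/\ell_i^2$ has coefficient zero. For $i<i'$, multiply the remaining sum by $\ell_i\ell_{i'}$ and evaluate at the intersection of these two lines. This shows that $1/(\ell_i\ell_{i'})$ has coefficient zero too.

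The determinant obtained by evaluating these functions at $\nu$ points is therefore a nonzero rational function on $\mathbb R^{2\nu}$. It is nonzero on a dense open set. Since (3.9) is a submersion, the second matrix is invertible on a nonempty open set of parameters $(p_i,b_i)_{i>k}$ arbitrarily close to the chosen ones. Take a rational point of that set, close enough that the $b_i$ remain positive and increasing. ∎

### 3.5 Separation of the limiting laws

*Proof of Proposition 3.4.* Fix $(p,b)$ from Lemma 3.7, close enough to $(p^0,0)$ for Lemmas 3.5 and 3.6 to apply. By Lemma 3.2, the distance $\Delta$ between $\mathcal G$ and $\mathcal K$ in the maximum norm is positive. Let $L$ be a common denominator of the $p_i$, to be chosen large at the end.

Every tuple with marginals $\mu^D$ has the form $(A,B,1+\varepsilon C)$. Here $A$ and $B$ have laws $\sum_ip_i\delta_{a_i}$ and $\sum_ip_i\delta_{b_i}$, and $C$ is a projection of trace $1/L$. All such triples are $\delta$-admissible. Their distributions form a compact space that does not depend on $\varepsilon$.

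Suppose that (3.3) holds along a sequence of rationals $\varepsilon\to0$, with measures $\pi_\varepsilon$ and $\pi_\varepsilon'$. Regard both as measures on distributions of triples. Along a subsequence they converge weakly to $\pi$ and $\pi'$. The measure $\pi$ is carried by standard triples of perfect strategies, and $\pi'$ by matricial triples. Write $\mathbb E$ and $\mathbb E'$ for the corresponding averages.

*Step 1: $A$ and $B$ have common eigenprojections.* By (2.2), the second moment of $F_{(A,B,1+\varepsilon C)}$ equals $2w_1w_2\tau(AB)+O(\varepsilon)$ plus a quantity determined by the marginals. Hence
$$\mathbb E'\tau(AB)=\sum_ip_ia_ib_i.\tag{3.10}$$
Let $P_{\ge i}$ and $P'_{\ge i}$ be the spectral projections of $A$ for $[a_i,\infty)$ and of $B$ for $[b_i,\infty)$. They have the same trace. With $a_0=b_0=0$,
$$\tau(AB)=\sum_{i,i'}(a_i-a_{i-1})(b_{i'}-b_{i'-1})\,\tau(P_{\ge i}P'_{\ge i'}).$$
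Each trace on the right is at most $\min\{\tau(P_{\ge i}),\tau(P'_{\ge i'})\}$. Therefore $\tau(AB)\le\sum_ip_ia_ib_i$, and equality requires $P_{\ge i}=P'_{\ge i}$ for all $i$. By (3.10), $B=\sum_ib_iP_i$ holds $\pi'$-almost surely.

*Step 2: passage to the other sheets.* The two sides of (3.3) have the same Cauchy transform. Continue it along the chain of Lemma 3.6, which is common to all triples, and apply the identity theorem on the annulus. This gives
$$\int H_j(\varepsilon/\sigma,\sigma)\,d\pi_\varepsilon=\int H_j(\varepsilon/\sigma,\sigma)\,d\pi'_\varepsilon,\qquad\varepsilon/r<|\sigma|<r.$$
Fix $\sigma$ and let $\varepsilon\to0$. By the joint continuity in Lemma 3.5 and by (3.7),
$$\mathbb E\,\psi_j(\sigma)=\mathbb E'\psi_j(\sigma),\qquad|\sigma|<r,\quad j\le d.\tag{3.11}$$
The value at $\sigma=0$ is included by continuity.

*Step 3: the constant term.* When $B=\sum_ib_iP_i$, we have
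$$\psi_j(0)=\sum_i\gamma_{ji}\,\tau(P_iC).$$
The first matrix in Lemma 3.7 is invertible, so (3.11) gives $\mathbb E'\tau(P_iC)=\mathbb E\,\tau(P_iC)$ for all $i$. By (3.1) this average vanishes for $i>k$. Since $\tau(P_iC)=\|P_iC\|_2^2$, we obtain $P_iC=0$ for all $i>k$, $\pi'$-almost surely.

*Step 4: the linear term.* The chain rule gives
$$\frac{d\psi_j}{d\sigma}(0)=\tau(CG_jCG_j)+\nabla_\xi\tau(CG)\cdot\partial_\sigma\xi_j(0,0).$$
For bounded $Y$ we have $|\tau(CY)|\le\|Y\|/L$, so $\nabla_\xi\tau(CG)=O(1/L)$.

At $v=\sigma=0$, the $\sigma$-derivatives of the equations (3.4) are bounded multiples of
$$\tau(AG_jCG_j),\qquad\tau(BG_jCG_j),\qquad\tau(G_jCG_j).$$
They are also $O(1/L)$. The bound on the inverse Jacobian then gives $\partial_\sigma\xi_j(0,0)=O(1/L)$.

Put $\Gamma_{ii'}=L\,\tau(P_iCP_{i'}C)$. Almost surely under both measures,
$$L\,\frac{d\psi_j}{d\sigma}(0)=\sum_{i,i'\le k}\gamma_{ji}\gamma_{ji'}\Gamma_{ii'}+O(1/L).$$
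The matrix $\Gamma$ is symmetric, and the second matrix in Lemma 3.7 is invertible. Differentiating (3.11) at zero therefore yields
$$\max_{i,i'\le k}\big|\mathbb E\,\Gamma_{ii'}-\mathbb E'\Gamma_{ii'}\big|\le K/L,\tag{3.12}$$
with a constant $K$ independent of $L$.

*Step 5: the contradiction.* By (3.1) and convexity, $\mathbb E\,\Gamma\in\mathcal G$.

Next take a matricial triple with $P_iC=0$ for $i>k$. After rounding its approximating matrices, we have projections $P_i^N$ and $C^N$. On the range of $C^N$, the matrices $C^NP_i^NC^N$, $i\le d$, are positive and sum to the identity. Those with $i>k$ tend to zero in $\|\cdot\|_2$, and we add them to the first one. Since $\tau(C^N)\to1/L$, the Gram matrices of the resulting $k$-tuples converge to $\Gamma$. Hence $\Gamma\in\mathcal K$ holds $\pi'$-almost surely, and $\mathbb E'\Gamma\in\mathcal K$.

For $L>K/\Delta$ this contradicts (3.12). So (3.3) fails for some rational $\varepsilon>0$, which proves the proposition. ∎

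### 3.6 Proof of Theorems 1.1 and 1.2

We return to the original ratio $c$. A property is *semidecidable* if some algorithm halts exactly on the inputs that have it.

**Lemma 3.8.** *It is semidecidable whether a game has no perfect strategy. If $c$ and the partition are rational, property (3.2) is semidecidable, given the game, $D$ and $\varphi$.*

*Proof.* Introduce one complex unknown, of modulus at most one, for the trace of each word in the $Q_i$. Impose the following conditions:

- the trace is normalized, Hermitian and cyclic;
- it vanishes on the ideal generated by $Q_i^2-Q_i$, by $Q_{x\alpha}Q_{x\alpha'}$ for $\alpha\ne\alpha'$, and by $\sum_\alpha Q_{x\alpha}-1$;
- $\tau(Y^*Y)\ge0$ for every polynomial $Y$ with coefficients in $\mathbb Q(\sqrt{-1})$;
- $\omega(Q)=1$.

This is a computable list of closed rational conditions. By the GNS construction, its solutions are exactly the distributions of perfect strategies.

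By compactness, the system is unsolvable if and only if a finite subsystem is unsolvable. Each finite subsystem can be tested by Tarski's decision procedure [16]. This proves the first assertion.

For the second, $\int\varphi\,dF_{\Sigma^D(Q)}$ is a computable rational polynomial in the real and imaginary parts of finitely many unknowns. Add the condition that it is at most $1$, and argue in the same way. ∎

Suppose that a Turing machine halts. Then its game has matrix strategies with values tending to $1$. Viewing $\mathbb C^N$ as $\mathbb R^{2N}$ makes them real without changing their values. A limit of their distributions is a perfect strategy, and all of its standard models are matricial.

*Proof of Theorem 1.1.* Suppose that an algorithm as in the theorem exists. Given a Turing machine, form its game. For all designs $D$ and all $\varphi\in\mathbb Q[x]$ in parallel, run both this algorithm on $(\mu^D,\varphi)$ and the test for (3.2). Stop when both have halted for the same pair.

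If the machine does not halt, Proposition 3.4 provides such a pair. If the machine halts, it has a perfect strategy with matricial standard models. Then (3.2) implies $\beta(\mu^D,\varphi)>1$, so no pair succeeds. We have made non-halting semidecidable, which is impossible.

An algorithm as in (i) would give the forbidden one by halting when its output is below $1/2$. A list as in (ii) would do so by halting when the input appears in it.

Finally, each $\beta_N$ is the maximum of a rational polynomial over a compact semialgebraic set defined over $\mathbb Q$. It is therefore computable to any accuracy [16]. A computable bound in (iii) would allow us to compute $\beta$ with error at most $1/2$, contrary to (i). ∎

*Proof of Theorem 1.2.* There is a non-halting machine whose game has a perfect strategy $Q$. Otherwise non-halting would be equivalent to the absence of a perfect strategy, and would be semidecidable by Lemma 3.8.

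This game has matrix value at most $1/2$. Proposition 3.4 requires no rationality of $c$ or of the partition. It gives $D$ and $\varphi$, and we take $\mu=\mu^D$ and $\Sigma=\Sigma^D(Q)$. ∎
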